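\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short proofs of recurrent quantum neural network universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent quantum neural networks process a time series by feeding the measured output of a quantum circuit back into its gates. Gonon, Mart\'inez-Pe\~na and Ortega proved that these networks, with linear readouts, approximate every fading memory filter, and that they approximate contractive Barron-type systems at rate $n^{-1/2}$ in the number $n$ of circuit blocks. We give short, self-contained proofs of both theorems. For universality, we store past inputs as iterated sines. This distorts the inputs but loses no information, so one application of the Stone--Weierstrass theorem completes the proof. No derivative estimates, approximate identity maps or error propagation are involved. The argument needs no preprocessing matrices and works with two-qubit circuits. For the rate, one elementary inequality replaces the empirical process theorems used before, and it gives a smaller constant and a smaller threshold on $n$.
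\end{abstract}

\section{Introduction}

Quantum reservoir computing applies quantum devices to learning problems with temporal structure. In feedback protocols, memory is carried by measurement results, which set the gates at the next time step. The recurrent quantum neural networks (RQNNs) of \citet{GMO} are of this kind. That paper, cited below as [GMO], has two main results: an error bound for contractive state-space systems [GMO, Theorem~4.6], and universality among fading memory filters [GMO, Theorem~4.8].

In this paper we reprove both. The main change concerns universality. The existing proof builds a memory that holds \emph{approximate copies} of past inputs, and most of its work goes into making these copies and controlling their errors. A memory that merely \emph{distinguishes} input histories is enough. The circuit computes the sine function exactly, and the sine is injective on $[-1,1]$, so such a memory can be written down explicitly.

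\subsection{Related literature}

The circuit and its representation as a cosine network are due to \citet{GJ}. To obtain universality, [GMO] first approximate functions together with their derivatives, by Fourier sampling and Rademacher estimates. They then truncate and smooth the target, build a delay line from approximations of the identity, and bound the accumulated error by induction. Linear preprocessing maps are added to the architecture to secure the echo state property.

The shortest earlier route that we know of goes through \citet[Theorem~2.1]{GO}. An RQNN with one block per circuit can realize any echo state network with cosine activation, so that theorem applies once the target is extended to inputs in a ball. Our universality statement can also be deduced in this way. However, the proof in \citet{GO} likewise needs a truncation, a chain of approximate identities and an induction on their errors. \citet{LY} also reconstruct the inputs approximately, for networks with random weights. For universality in continuous time, see \citet{AOR}.

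Our ingredients are classical. Applying the Stone--Weierstrass theorem to a compact space of histories goes back to \citet{BC}. The principle that a separating memory and a rich readout give universality appears in \citet{MS} and \citet{MNM}. The fact that cosine networks form an algebra is used in \citet{HSW}. What we add is the delay line of iterated sines, which lets both the memory and the algebra be realized exactly inside one RQNN with a linear readout.

For the rate we keep the overall plan of [GMO]: sample Fourier modes, and then compare two contractions as in \citet[Theorem~3.1]{GrO}. The amplitude--phase form of the Fourier integral is that of \citet{Jones} and \citet{Barron}. Related bounds for derivatives or in the uniform norm are in \citet{HSWA}, \citet{YSW} and \citet{SS}. Our sampling lemma merges symmetrization with the two-point proof of the one-sided contraction principle \citep[Lemma~26.9]{SSBD}. It takes the place of \citet[Theorem~4.12]{LT} and of the uniform bound that [GMO] import from \citet{GJ}.

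\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:univ} contains [GMO, Theorem~4.8]. Its proof has a single approximation step and uses none of the quantitative results. It applies to the unmodified RQNN, with the circuit size and output scale prescribed in advance.
\item Theorem~\ref{thm:rate} contains [GMO, Theorem~4.6], with a smaller constant and a threshold on $n$ reduced by at least a factor of the state dimension. One lemma, proved in full, handles both the state map and its derivatives.
\end{itemize}
Beyond elementary calculus and probability, we use only the Stone--Weierstrass theorem, Fourier inversion and Banach's fixed point theorem. No result of [GMO] is assumed.

\subsection{Outline}

Section~\ref{sec:back} fixes notation for filters, and Section~\ref{sec:arch} recalls the architecture. Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices. The proof of universality consists of Appendices~\ref{app:rep} and~\ref{app:univ} alone.

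\section{Background on filters and functionals}\label{sec:back}

Let $D\subset\R^d$ be nonempty and compact, and let $\Z_-=\{\dots,-1,0\}$. The space of input histories $\Zc=D^{\Z_-}$ is compact and metrizable in the product topology. For $z\in\Zc$ and $t\in\Z_-$, write $z^{(t)}=(\dots,z_{t-1},z_t)\in\Zc$ for the history up to time $t$.

A \emph{filter} is a map $U\colon\Zc\to(\R^m)^{\Z_-}$. It is \emph{causal and time-invariant} exactly when
\begin{equation}\label{eq:functional}
U(z)_t=H(z^{(t)}),\qquad z\in\Zc,\ t\in\Z_-,
\end{equation}
where $H(z)=U(z)_0$ is its \emph{functional}. It has \emph{fading memory} if it is continuous for the product topologies. In that case $H$ is continuous.

A state map $F\colon\R^N\times\R^d\to\R^N$ has the \emph{echo state property} if, for every $z\in\Zc$, the equations
\[
x_t=F(x_{t-1},z_t),\qquad t\in\Z_-,
\]
have exactly one solution in $(\R^N)^{\Z_-}$. We denote this solution by $U^F(z)$.

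Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ the spectral norm. The functions $\sin$ and $\cos$ act on vectors coordinatewise. We put $p=N+d$ and write $u=(x,z)\in\R^p$ for a pair consisting of a state and an input value.

\section{Recurrent quantum neural network architecture}\label{sec:arch}

\paragraph{The circuit.}
A circuit with $n$ blocks has $\lceil\log_2n\rceil$ control qubits and two target qubits. Its parameters are $(a^i,b^i,\gamma^i)_{i=1}^n\in\Theta=(\R^p\times\R\times[0,2\pi])^n$. Given $u\in\R^p$, set $\alpha^i=b^i+a^i\cdot u$. The circuit prepares a uniform superposition of $n$ control states. Controlled on the $i$-th of them, it applies the rotations $\mathtt R_{\mathrm x}(-\alpha^i)\otimes\mathtt R_{\mathrm y}(\gamma^i)$ to the target state $\ket{00}$. The result is
\begin{equation}\label{eq:state}
\frac1{\sqrt n}\sum_{i=1}^n\ket{i-1}\otimes
\Big(\cos\tfrac{\alpha^i}2\,\ket0+\I\sin\tfrac{\alpha^i}2\,\ket1\Big)\otimes
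\Big(\cos\tfrac{\gamma^i}2\,\ket0+\sin\tfrac{\gamma^i}2\,\ket1\Big).
\end{equation}

\paragraph{Measurement.}
Let $\P_1(u)$ and $\P_2(u)$ be the probabilities that the target qubits read $01$ and $10$. For a scale $R>0$, the \emph{circuit output} is
\[
g(u)=R-2R\,[\P_1(u)+\P_2(u)].
\]

\paragraph{Feedback.}
An RQNN with parameters $\theta\in\Theta^N$ runs $N$ circuits with common $n$ and $R$. Their outputs form the state map $G=(G_1,\dots,G_N)$, denoted $\bar F^{n,\theta}_R$ in [GMO]. With a readout $W\in\R^{m\times N}$, the network evolves by
\begin{equation}\label{eq:rqnn}
\hat x_t=G(\hat x_{t-1},z_t),\qquad y_t=W\hat x_t,\qquad t\in\Z_-.
\end{equation}
The modified RQNN of [GMO, Section~4.3] evaluates $G_j$ at $(P_j\hat x_{t-1},z_t)$, for preprocessing matrices $P_j\in\R^{N\times N}$. System \eqref{eq:rqnn} is the case where every $P_j$ is the identity.

\section{Recurrent quantum neural network universality}\label{sec:main}

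\subsection{Approximation of state maps and their derivatives}\label{sec:static}

All that we need from the circuit is the following formula of \citet{GJ}, which is also [GMO, Proposition~4.1]. Appendix~\ref{app:rep} derives it by computing a parity.

\begin{proposition}\label{prop:rep}
The circuit output is
\[
g(u)=\frac Rn\sum_{i=1}^n\cos(\gamma^i)\cos(b^i+a^i\cdot u).
\]
In particular $|g|\le R$, and for every $n$ each function $R\cos(b+a\cdot u)$ is a circuit output.
\end{proposition}

Fix $M>0$, let $Q=[-M,M]^p$, and write $\|f\|_Q=\max_Q|f|$. The next lemma bounds the uniform error of an average of random cosines. It is proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $(w,a,b)$ be a random element of $\R\times\R^p\times\R$ with $\E[w^2(1+\|a\|^2)]<\infty$. If $\phi_1,\dots,\phi_n$ are independent copies of $\phi(u)=w\cos(b+a\cdot u)$, then
\[
\E\Big\|\frac1n\sum_{i=1}^n\phi_i-\E\phi\Big\|_Q\le
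\frac{\E[w^2]^{1/2}+4M\sqrt p\;\E[w^2\|a\|^2]^{1/2}}{\sqrt n}.
\]
\end{lemma}

For an integrable $f\colon\R^p\to\R$, put
\[
\widehat f(\xi)=\int e^{-2\pi\I\,\xi\cdot u}f(u)\dd u,\qquad
I_q=I_q(f)=\int\|\xi\|^q\,|\widehat f(\xi)|\dd\xi .
\]
Let $\Fc_R$ be the class of continuous integrable $f$ with $I_0(f)\le R$. If $f\in\Fc_R$ and $I_4(f)<\infty$, then $I_1$ and $I_2$ are finite too, and we define
\begin{equation}\label{eq:C}
C(f)=I_0+(8\pi M+2\pi)\sqrt{p\,I_0I_2}+16\pi^2Mp\sqrt{I_0I_4}.
\end{equation}
The derivative of a cosine is a shifted cosine, so Lemma~\ref{lem:sampling} covers derivatives as well. This gives the following bound, proved in Appendix~\ref{app:static}.

\begin{proposition}\label{prop:static}
Let $f\in\Fc_R$ with $I_4(f)<\infty$. For every $n\in\N$ there is a circuit output $g$ with $n$ blocks and scale $R$ such that
\begin{equation}\label{eq:static}
\|g-f\|_Q+\sum_{k=1}^p\|\partial_kg-\partial_kf\|_Q\le\frac{C(f)}{\sqrt n}.
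\end{equation}
\end{proposition}

\subsection{Approximation bounds for state-space filters}\label{sec:rate}

A map that is close to a contraction, together with its derivatives, is again a contraction and has nearby solutions. This turns Proposition~\ref{prop:static} into a bound for filters. The proof is in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
Let $F\colon\R^N\times\R^d\to\R^N$ be continuously differentiable, with $\|\nabla_xF\|_2\le\lambda<1$ on $\R^N\times D$. Suppose that $F_j\in\Fc_R$ and $I_4(F_j)<\infty$ for all $j$. Take any $M\ge R$ with $D\subset[-M,M]^d$, and put $C=\max_jC(F_j)$. Then for every integer $n>NC^2/(1-\lambda)^2$ there is $\theta\in\Theta^N$ such that the RQNN state map $G$, with $n$ blocks and scale $R$, has the echo state property and
\[
\sup_{z\in\Zc}\sup_{t\in\Z_-}\|U^F(z)_t-U^G(z)_t\|\le\frac1{1-\lambda}\,\frac{\sqrt N\,C}{\sqrt n}.
\]
\end{theorem}

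The constant $C_j^\infty$ of [GMO] is \eqref{eq:C} for $f=F_j$, with the first term multiplied by $2(\pi+1)$ and with $8\pi M+4\pi^2$ in place of $8\pi M+2\pi$. Their choice of $M$ meets our conditions. Thus $C\le\max_jC_j^\infty$, and our threshold is at most their $n_0=N^2(\max_jC_j^\infty)^2/(1-\lambda)^2$. Theorem~\ref{thm:rate} therefore implies [GMO, Theorem~4.6] with its explicit constants.

\subsection{Universality}\label{sec:univ}

We now drop all smoothness and contraction assumptions on the target. Fix $\delta>0$ with $\delta D\subset[-1,1]^d$. Given $K,J\in\N$, $A\in\R^{J\times(K+1)d}$ and $b\in\R^J$, consider the system with states $r^1,\dots,r^K\in\R^d$ and $q\in\R^J$ defined by
\begin{equation}\label{eq:network}
\begin{aligned}
r^1_t&=\sin(\delta z_t),\\
r^k_t&=\sin(r^{k-1}_{t-1}),\qquad k=2,\dots,K,\\
q_t&=\cos\big(b+A(\delta z_t,r^1_{t-1},\dots,r^K_{t-1})\big).
\end{aligned}
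\end{equation}
Each coordinate is a single cosine of an affine function, so a circuit computes it exactly, up to the factor $R$. The registers $r^k$ are in general far from the past inputs, but they determine them. Networks of this form prove the following theorem; see Appendix~\ref{app:univ}.

\begin{theorem}\label{thm:univ}
Let $U\colon\Zc\to(\R^m)^{\Z_-}$ be a causal, time-invariant filter with fading memory. For all $\varepsilon>0$, $n\in\N$ and $R>0$ there are $N\in\N$, $\theta\in\Theta^N$ and $W\in\R^{m\times N}$ such that the RQNN state map $G$, with $n$ blocks and scale $R$, has the echo state property and
\[
\sup_{z\in\Zc}\sup_{t\in\Z_-}\|U(z)_t-W\,U^G(z)_t\|\le\varepsilon.
\]
\end{theorem}

Taking identity matrices for $P_1,\dots,P_N$ gives [GMO, Theorem~4.8]. Taking $n=1$ shows that two-qubit circuits suffice.

One point of notation needs comment. In [GMO] the target takes values in a compact set $B_m\subset\R^m$, and $B_m$ is also written as the codomain of the approximating filter. As in their proof, we take the approximating filter to be $\R^m$-valued. Its values lie in $B_m$ whenever $B_m$ contains the closed $\varepsilon$-neighbourhood of the values of $U$. For an arbitrary compact $B_m$ this cannot be required, as Appendix~\ref{app:codomain} shows.

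\section{Conclusions}\label{sec:concl}

RQNN universality follows from two properties of the circuit. It computes an injective map of an interval into itself, which provides memory. The span of its outputs is closed under products, which provides density. Derivative estimates are needed only for the quantitative theorem, where the state dimension is fixed and the echo state property comes from contraction.

As in [GMO], the results concern exact measurement probabilities and trainable circuit parameters. The universality theorem gives no bound on the number of circuits. Iterated sines also compress old inputs, so the size of the weights and the number of measurement shots required by \eqref{eq:network} are natural questions for further study.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:static}}

\subsection{Proof of Proposition~\ref{prop:rep}}\label{app:rep}

\begin{proof}
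If $\beta_1,\beta_2$ are the measured target bits, then $g(u)=R\,\E[(-1)^{\beta_1}(-1)^{\beta_2}]$. By \eqref{eq:state}, each of the $n$ control states has probability $1/n$. Given the $i$-th one, the two signs are independent, with means $\cos^2(\alpha^i/2)-\sin^2(\alpha^i/2)=\cos\alpha^i$ and, likewise, $\cos\gamma^i$. This proves the formula. For the last claim, give every block the parameters $(a,b,0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

\begin{proof}
All maxima are over $Q$. They are measurable by continuity and integrable by the moment assumption. Let $\sigma$ be an independent uniform random sign, and define the random linear function $\ell(u)=2\sigma w\,a\cdot u$. We claim that for every fixed continuous $h\colon Q\to\R$,
\begin{equation}\label{eq:swap}
\E\max(h+\phi-\E\phi)\le\E\max(h+\ell).
\end{equation}
Since $h+\phi-\E\phi=\frac12(h+2\phi)+\frac12\E[h-2\phi]$, the left side is at most
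\begin{align*}
\tfrac12\E\max(h+2\phi)+\tfrac12\E\max(h-2\phi)
&=\E\max_{u,v}\Big[\tfrac{h(u)+h(v)}2+\phi(u)-\phi(v)\Big]\\
&\le\E\max_{u,v}\Big[\tfrac{h(u)+h(v)}2+|w\,a\cdot(u-v)|\Big]\\
&=\E\max_{u,v}\Big[\tfrac{h(u)+h(v)}2+w\,a\cdot(u-v)\Big]
=\E\max(h+\ell).
\end{align*}
The inequality holds because the cosine is $1$-Lipschitz. The absolute value can be removed because $u$ and $v$ may be exchanged. The last equality is the average over the two values of $\sigma$. This proves \eqref{eq:swap}.

Let $(w_i,a_i,b_i,\sigma_i)$ be independent copies of $(w,a,b,\sigma)$, with associated functions $\phi_i$ and $\ell_i$, and put $S=\sum_{i=1}^n(\phi_i-\E\phi)$. Replace the summands of $S$ by the $\ell_i$ one at a time. At each step, condition on the other $n-1$ terms and apply \eqref{eq:swap} with $h$ equal to their sum. Since $\|u\|\le M\sqrt p$ on $Q$, and the vectors $\sigma_iw_ia_i$ are independent and centred, we obtain
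\[
\E\max S\le\E\max\sum_{i=1}^n\ell_i
\le2M\sqrt p\;\E\Big\|\sum_{i=1}^n\sigma_iw_ia_i\Big\|
\le2M\sqrt{pn}\;\E[w^2\|a\|^2]^{1/2}.
\]
Replacing $w$ by $-w$ gives the same bound for $\E\max(-S)$. Finally,
\[
\|S\|_Q\le|S(0)|+\max S+\max(-S),\qquad \E[S(0)^2]\le n\,\E[w^2].
\]
Taking expectations in the first inequality and dividing by $n$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:static}}\label{app:static}

\begin{proof}
If $I_0=0$, then $f=0$ and we take all $\gamma^i=\pi/2$. Otherwise draw $\xi$ with density $|\widehat f|/I_0$, and set $a=2\pi\xi$ and $b=\arg\widehat f(\xi)$. Taking real parts in the Fourier inversion formula, and differentiating under the expectation, gives
\[
f(u)=\E[I_0\cos(b+a\cdot u)],\qquad
\partial_kf(u)=\E[I_0a_k\cos(b+\tfrac\pi2+a\cdot u)],
\]
where $a_k$ is the $k$-th coordinate of $a$. For independent copies $(a^i,b^i)$ of $(a,b)$, let
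\[
g(u)=\frac{I_0}n\sum_{i=1}^n\cos(b^i+a^i\cdot u).
\]
This is a circuit output, with $\gamma^i=\arccos(I_0/R)$. Apply Lemma~\ref{lem:sampling} to $g$ with $w=I_0$, and to each $\partial_kg$ with $w=I_0a_k$ and phase $b+\pi/2$. Sum over $k$ using the Cauchy--Schwarz inequality. With $\mu_q=I_0\,\E[\|a\|^q]^{1/2}=(2\pi)^{q/2}\sqrt{I_0I_q}$, the left side of \eqref{eq:static} has expectation at most
\[
\frac{(I_0+4M\sqrt p\,\mu_2)+\sqrt p\,(\mu_2+4M\sqrt p\,\mu_4)}{\sqrt n}=\frac{C(f)}{\sqrt n}.
\]
Hence some realization of $g$ satisfies \eqref{eq:static}.
\end{proof}

\section{Proofs for Sections~\ref{sec:rate} and~\ref{sec:univ}}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Put $\eta=\sqrt N\,C/\sqrt n$, so that $\lambda+\eta<1$. Choose $G_j$ by applying Proposition~\ref{prop:static} to $F_j$. On $Q$, each entry of $G-F$ and each row of $\nabla_xG-\nabla_xF$ has norm at most $C/\sqrt n$. The spectral norm is at most the Frobenius norm, so
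\[
\|G-F\|\le\eta\quad\text{and}\quad\|\nabla_xG-\nabla_xF\|_2\le\eta\qquad\text{on }Q.
\]
Both $F$ and $G$ take values in the cube $X=[-R,R]^N$, by Fourier inversion and Proposition~\ref{prop:rep} respectively. This cube is convex and $X\times D\subset Q$. For inputs in $D$, the maps $F$ and $G$ are therefore Lipschitz in $x\in X$, with constants $\lambda$ and $\lambda+\eta$.

Fix $z\in\Zc$. The map $(x_t)_t\mapsto(G(x_{t-1},z_t))_t$ is a contraction of $X^{\Z_-}$, which is complete in the supremum metric. It thus has a unique fixed point $\hat x$. Every solution of the state equation lies in $X^{\Z_-}$, so $G$ has the echo state property. The same argument gives a unique solution $x$ for $F$. For all $t$,
\[
\|x_t-\hat x_t\|\le\|F(x_{t-1},z_t)-F(\hat x_{t-1},z_t)\|+\|(F-G)(\hat x_{t-1},z_t)\|
\le\lambda\|x_{t-1}-\hat x_{t-1}\|+\eta.
\]
The finite number $\Delta=\sup_t\|x_t-\hat x_t\|$ satisfies $\Delta\le\lambda\Delta+\eta$, and so $\Delta\le\eta/(1-\lambda)$.
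\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

We use the Stone--Weierstrass theorem in its usual form: an algebra of continuous real functions on a compact Hausdorff space that contains the constants and separates points is uniformly dense among all continuous real functions on that space.

\begin{proof}
For $k\ge0$, let $\sin^{\circ k}$ be the $k$-fold iterate of the sine, with $\sin^{\circ0}$ the identity. Define continuous maps
\[
s_k\colon\Zc\to[-1,1]^d,\qquad s_k(z)=\sin^{\circ k}(\delta z_{-k}).
\]
Let $\mathcal A$ be the linear span of the functions $\cos(c+\sum_{k=0}^Ka_k\cdot s_k)$, over all $K\in\N$, $c\in\R$ and $a_k\in\R^d$. It contains the constants, and it is an algebra because $2\cos\alpha\cos\beta=\cos(\alpha+\beta)+\cos(\alpha-\beta)$. It also contains every coordinate of every $\sin s_k$. These functions separate the points of $\Zc$, since the sine maps $[-1,1]$ injectively into itself. Hence $\mathcal A$ is dense.

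Apply this to the $m$ coordinates of the functional $H$ of $U$, and list the finitely many cosines that occur. We obtain $K,J\in\N$, $A\in\R^{J\times(K+1)d}$, $b\in\R^J$ and $V\in\R^{m\times J}$ with
\begin{equation}\label{eq:SW}
\big\|H(z)-V\cos\big(b+A(s_0(z),\dots,s_K(z))\big)\big\|\le\varepsilon\qquad\text{for all }z\in\Zc.
\end{equation}
Consider system \eqref{eq:network} with these $K,J,A,b$. Its equations define the sequences $r^1,\dots,r^K,q$ one after another, so it has exactly one solution for each input. This solution satisfies $r^k_{t-1}=\sin^{\circ k}(\delta z_{t-k})=s_k(z^{(t)})$, and therefore
\[
q_t=\cos\big(b+A(s_0(z^{(t)}),\dots,s_K(z^{(t)}))\big).
\]
By \eqref{eq:functional} and \eqref{eq:SW}, we have $\|U(z)_t-Vq_t\|\le\varepsilon$ for all $z$ and $t$.

Finally, put $N=Kd+J$ and $\hat x_t=R\,(r^1_t,\dots,r^K_t,q_t)$. Since $\sin\alpha=\cos(\alpha-\pi/2)$, every scalar equation of \eqref{eq:network} takes the form $\hat x_{t,j}=R\cos(c+a\cdot(\hat x_{t-1},z_t))$, with $c$ and $a$ depending only on $j$. By Proposition~\ref{prop:rep}, this system is an RQNN with $n$ blocks and scale $R$. The readout $W=R^{-1}(0\;\;V)$ gives $W\hat x_t=Vq_t$.
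\end{proof}

\section{The codomain of the approximating filter}\label{app:codomain}

This example supports the comment after Theorem~\ref{thm:univ} and is not used in the proofs. Let $D=[-1,1]$ and $U(z)_t=(\max(z_t,0),\max(-z_t,0))$. Let $B_2$ be the set of values of $U$, a union of two segments on the coordinate axes.

Take any RQNN with the echo state property, with or without preprocessing, and fix the inputs before time $0$. By uniqueness of solutions, $\hat x_{-1}$ does not depend on $z_0$. By Proposition~\ref{prop:rep}, the two output coordinates at time $0$ are then real analytic functions of $z_0$. If the output stays in $B_2$, their product vanishes on $[-1,1]$, so one of them vanishes identically. The error is then at least $1$ at $z_0=1$ or at $z_0=-1$.

\end{document}
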